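# Bayesian Regret of Contextual Gaussian Process Bandits with Arbitrary Context Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual Gaussian process bandits are a standard model for matching a continuous action to side information. When the reward function is drawn from the prior, the usual regret guarantee is of order $\sqrt{T\gamma(T)}$, where $T$ is the horizon and $\gamma$ is the maximum information gain (Krause and Ong, 2011). We determine the optimal Bayesian regret, up to logarithmic factors, when the covariance is the product of an arbitrary normalized context kernel and a squared exponential action kernel. In the worst case over context sequences fixed in advance, it is the solution $\rho$ of
$$\rho^2=T\gamma(\rho),$$
with $\gamma$ the information gain of the context kernel. Thompson sampling attains this rate, and a matching lower bound holds for every context kernel. If $\gamma(n)$ grows like $n^\kappa$, the regret falls from $T^{(1+\kappa)/2}$ to $T^{1/(2-\kappa)}$. The same exponent holds for Matérn action kernels of smoothness above two once $\kappa$ reaches an explicit threshold, which is sharp. If contexts may react to past observations, one extra context coordinate suffices to bring the regret back to $\sqrt{T\gamma(T)}$.

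## 1. Introduction

A price, a dose or the setting of a controller often has to be chosen in view of side information that changes from one period to the next. In the contextual Gaussian process bandit, the learner sees a context $x_t$, chooses an action $a_t\in[0,1]^k$ and observes a noisy value of $f(x_t,a_t)$. The function $f$ has a Gaussian process prior. Its covariance is commonly the product of a kernel on contexts and a kernel on actions. We ask how much reward must be lost relative to a clairvoyant who knows $f$.

The question presents three difficulties. First, uncertainty about the reward can greatly overstate the loss. Suppose that each context is seen only once and
$$f(x,a)=\sqrt{1-w^2}\,F_0(a)+wF_x(a),$$
where $F_0$ and the $F_x$ are independent copies of one centered process. The term $wF_x$ can never be learned, and the usual analysis charges order $w$ per period for it. Yet a learner who maximizes $F_0$ loses $(1-\sqrt{1-w^2})\,\mathsf E\max F_0$ per period, which is of order $w^2$.

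A second difficulty is that this quadratic effect does not hold uniformly over contexts. At some contexts the reward has two distant peaks of almost equal height. There an error of size $w$ does cost order $w$. The analysis must account for how often such near ties occur.

A third difficulty is that contexts may be tasks, graphs or documents. They need not admit a useful partition into neighborhoods, so a general answer must be expressed through the kernel itself.

In this paper we give such an answer. Let $\gamma$ be the information gain of the context kernel, and let $\rho_T$ solve $\rho^2=T\gamma(\rho)$. With a squared exponential action kernel, Thompson sampling has regret $\tilde O(\rho_T)$ on every fixed context sequence. For every normalized context kernel, some i.i.d. context distribution forces regret $\Omega(\rho_T/\log T)$ on every policy. Thus the information gain should be evaluated at the regret, and not at the horizon. The table gives three instances, without subpolynomial factors.

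| Context kernel | $\gamma(n)$ | $\sqrt{T\gamma(T)}$ | Optimal regret |
|---|---|---|---|
| Polynomial information gain | $n^\kappa$ | $T^{(1+\kappa)/2}$ | $T^{1/(2-\kappa)}$ |
| Matérn-$\nu_X$ on $[0,1]^d$ | $n^{d/(d+2\nu_X)}$ | $T^{(d+\nu_X)/(d+2\nu_X)}$ | $T^{(d+2\nu_X)/(d+4\nu_X)}$ |
| The example above | $\log n+nw^2$ | $\sqrt T+Tw$ | $\sqrt T+Tw^2$ |

We also locate two limits of this law. For Matérn action kernels it holds above a sharp threshold on $\kappa$. For contexts that react to the data it can fail, because near ties can then be sought out.

### 1.1 Literature Review

Regret bounds in terms of the information gain are due to Srinivas et al. (2010). Krause and Ong (2011) extend them to contexts and composite kernels, and Russo and Van Roy (2014) to Thompson sampling. Vakili et al. (2021) sharpen the estimates of the information gain by finite-dimensional projection, a device that we also use. For a worst-case function in a ball of the reproducing kernel Hilbert space (RKHS), without contexts, rates of this form are nearly optimal for the standard kernels (Scarlett et al., 2017). Those lower bounds do not apply to a function drawn from the prior.

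The closest work concerns the Bayesian problem without contexts. Scarlett (2018) shows that the regret is of order $\sqrt T$, up to logarithms, in one dimension. Iwazaki (2025) and Takeno and Iwazaki (2026) obtain $\tilde O(\sqrt T)$ with high probability in any dimension, and a recent preprint (arXiv:2612.11358) treats the expected regret. The high-probability bounds depend on the curvature of the sample path at its maximum and on the gap to the next peak. Neither is bounded below as the context varies. With contexts, Shekhar and Javidi (2018) obtain dimension-dependent upper bounds by adaptive partitioning. We are not aware of earlier matching bounds for general context kernels.

Curvature is also central in dynamic pricing. Chen and Gallego (2021) assume that revenue is Lipschitz in $d$ covariates and falls off quadratically around a unique optimal price. They obtain the minimax rate $T^{(d+2)/(d+4)}$ up to logarithms. Their lower bound places in each covariate bin a perturbation that vanishes at the unperturbed optimal price, which localizes the uninformative price of Broder and Rusmevichientong (2012). We use perturbations of this kind as test functions for the posterior variance. In place of bins we use contexts selected by restricted invertibility (Bourgain and Tzafriri, 1987; Spielman and Srivastava, 2012).

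Two ingredients of our upper bound have precedents elsewhere. Randomized actions reveal reward differences in semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018). Gaussian perturbations make an expected maximum smooth in online linear optimization (Abernethy et al., 2014).

## 2. Problem Formulation

Let $\mathcal X$ be any set of contexts and $\mathcal A=[0,1]^k$. The reward $f$ is a centered Gaussian process on $\mathcal X\times\mathcal A$ with
$$\mathsf E[f(x,a)f(x',a')]=K_X(x,x')K_A(a-a').$$
In period $t=1,\dots,T$, the learner sees $x_t$, chooses $a_t$ and observes $y_t=f(x_t,a_t)+\xi_t$. The noises are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of $f$. A policy chooses $a_t$ from the past observations, $x_t$ and private randomness. It may know the kernels, $\sigma$ and $T$.

Throughout, $T\ge3$ and $L=\log T$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\lesssim$ depend only on $k$, $K_A$ and $\sigma$. In particular, they do not depend on the context kernel.

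### 2.1 Regret

Write $\Delta(x,a)=\max_{a'}f(x,a')-f(x,a)$ and $\Delta_t=\Delta(x_t,a_t)$. The Bayesian regret of a policy $\pi$ is
$$R_\pi(T)=\sum_{t=1}^T\mathsf E[\Delta_t],$$
where the expectation includes the draw of $f$.

Contexts are *oblivious* if they form a deterministic sequence, or a random sequence independent of $f$, the noise and the learner's randomness. They are *reactive* if $x_t$ may depend on the past actions and observations. The optimal regret is
$$R^*(T)=\inf_\pi\ \sup_{\text{oblivious contexts}}R_\pi(T).$$

### 2.2 Assumptions

**Assumption 1.** $K_X$ is positive semidefinite and $K_X(x,x)=1$ for all $x$.

No other condition is placed on the context kernel.

**Assumption 2.** $K_A(0)=1$, and $K_A$ is either a squared exponential kernel or a Matérn kernel of smoothness $\nu>2$, with any length scale.

Thus $K_A(a)=\int e^{i\langle\omega,a\rangle}\Lambda(d\omega)$ for a probability measure $\Lambda$ with a positive continuous density. In the first case $\Lambda$ is Gaussian. In the second its density is comparable to $(1+|\omega|^2)^{-\nu-k/2}$, and the RKHS is the Sobolev space of order $\nu+k/2$. Define
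$$\kappa_A=0\quad\text{(squared exponential)},\qquad \kappa_A=\frac{k}{k+2\nu-2}\quad\text{(Matérn)}.$$
We use the following standard properties.

**Proposition 1.** *Let $F$ be a centered Gaussian process on $\mathcal A$ with covariance $K_A$.*

1. *Almost surely $F\in C^2(\mathcal A)$, and $\|F\|_{C^2}$ has finite moments.*
2. *Every polynomial is a limit in $C^2(\mathcal A)$ of functions in the RKHS of $K_A$.*
3. *Every open ball of $C^2(\mathcal A)$ centered at a polynomial contains $F$ with positive probability.*

### 2.3 Information Gain

Let $\phi_X$ be a feature map of $K_X$. For real $n\ge0$, define
$$\gamma(n)=\sup\Big\{\log\det\Big(I+\sum_i\lambda_i\phi_X(x^i)\phi_X(x^i)^\top\Big):\ \lambda_i\ge0,\ \sum_i\lambda_i\le n\Big\}.$$
The supremum is over finite collections of contexts, and $vv^\top$ denotes the rank-one operator. Fractional weights are only a convenience: by part two below, $\gamma$ is the usual maximum information gain up to constants.

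**Proposition 2.**

1. *$\log(1+n)\le\gamma(n)\le n$. The function $\gamma$ is nondecreasing and $\gamma(n)/n$ is nonincreasing.*
2. *For every integer $n\ge1$ there are $n$ contexts, possibly repeated, whose Gram matrix $G$ satisfies $\log\det(I+G)\ge\gamma(n)/5$.*
3. *The equation $\rho^2=T\gamma(\rho)$ has a unique positive solution $\rho_T$, and $1\le\rho_T\le T$.*

## 3. The Algorithm

### 3.1 Preliminary Concepts

Let $\phi_A(a)=e^{i\langle\cdot,a\rangle}$, an element of complex $L^2(\Lambda)$ regarded as a real Hilbert space. This map is Lipschitz, and $\phi(x,a)=\phi_X(x)\otimes\phi_A(a)$ is a unit-norm feature map of the product kernel. Put
$$\phi_t=\phi(x_t,a_t),\qquad V_t=I+\sigma^{-2}\sum_{s<t}\phi_s\phi_s^\top .$$
Under any policy, with oblivious or reactive contexts, the posterior of $f$ in period $t$ is Gaussian. Denote its mean by $\mu_t$. The posterior standard deviation of $f(x_t,a)-f(x_t,a')$ is
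$$\delta_t(a,a')=\big\|V_t^{-1/2}\big(\phi(x_t,a)-\phi(x_t,a')\big)\big\|\le\min\{2,\,C|a-a'|\}.$$
By Cauchy–Schwarz, every nonzero $h$ in the RKHS of the product kernel satisfies
$$\delta_t(a,a')^2\ge\frac{(h(x_t,a)-h(x_t,a'))^2}{\|h\|^2+\sigma^{-2}\sum_{s<t}h(x_s,a_s)^2}.\tag{1}$$
This inequality holds for every realization, so $h$ may depend on the data and on $f$.

### 3.2 Intuition

The following heuristic explains the equation for $\rho_T$. To locate a maximum, the learner needs the slope of $f$ in the action. A deviation of size $u$ from the best action costs about $u^2$, and is worth about $u^2$ unit-variance observations of the slope. A policy with regret $R$ therefore collects about $R$ such observations. They leave a squared error of about $\gamma(R)/R$, which is also the loss per period. Hence $R\approx T\gamma(R)/R$.

### 3.3 Description of the Algorithm

We use ordinary Thompson sampling (TS). In period $t$:

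1. Observe $x_t$ and draw a function on $\mathcal A$ from the posterior law of $f(x_t,\cdot)$.
2. Play its maximizer $a_t$, breaking ties lexicographically.
3. Observe $y_t$ and update the posterior.

The policy has no tuning parameter and uses neither $T$ nor $\gamma$.

## 4. Regret Analysis: Upper Bound

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and the contexts are oblivious.*

1. *If $K_A$ is squared exponential, then $R_{\rm TS}(T)\le C(\log T)^{k+2}\rho_T$.*
2. *If $\gamma(n)\le Bn^\kappa$ for all $n>0$ and some $\kappa\in(\kappa_A,1]$, then*
$$R_{\rm TS}(T)\le C_\kappa(\log T)^2(BT)^{1/(2-\kappa)}.$$

We outline the argument here. The appendix contains the full proof. Draw a second Thompson action $\tilde a_t$ that is never played. The regret is controlled by $\delta_t(a_t,\tilde a_t)$, counted only when both actions are nearly optimal. Fix a slope accuracy $w$. Each period falls into one of two cases.

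In the first case, $\delta_t(a_t,\tilde a_t)\le w|a_t-\tilde a_t|$. Both actions then have gaps that are small compared with their distance. Either they are close together or they form a near tie. A single inequality for the prior covers both possibilities and bounds the expected loss by about $w^2$.

In the second case the slope between the two actions is uncertain. Since either action could have been played, the data are almost as informative as observations of the reward differences. Each difference amounts to $|a_t-\tilde a_t|^2$ observations of a slope. We show that these weights sum to at most $n$ when $w^2$ is about $\gamma(n)/n$. The second case therefore costs about $\sqrt{T\gamma(n)}$, and the two cases balance at $n=\rho_T$.

## 5. Regret Analysis: Lower Bound

For any context kernel we find $M$ contexts whose Gram matrix is at least $w^2I$, with $M$ about $\gamma(\rho_T)$ and $w^2$ about $M/\rho_T$. Each of them carries a component of size $w$ on which the others give no information. Part of this component changes the slope at the current action while leaving the value there unchanged. A policy that stays near the optimal action cannot learn that part, and loses order $w^2$ per period.

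**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. In each case below there is a finite set of contexts, depending on $T$, such that the bound holds for every policy $\pi$ when contexts are i.i.d. and uniform on that set.*

1. *For every $K_X$, $R_\pi(T)\ge c\,\rho_T/\log T$.*
2. *Let $K_A$ be Matérn and $\mathcal X=[0,1]^d$ with $d\ge k$. Let $K_X$ be squared exponential, or Matérn with smoothness $\nu_X>1$. Then $R_\pi(T)\ge cT^{1/(2-\kappa_A)}$, where $c$ may also depend on $K_X$.*

Part two shows that the threshold $\kappa_A$ in Theorem 1 cannot be lowered. Different contexts can have their optima in different parts of the action space, and the fine structure of $f$ must then be learned in each part.

**Corollary 1.** *Under Assumptions 1 and 2:*

1. *If $K_A$ is squared exponential, then for every context kernel*
$$c\,\rho_T/\log T\le R^*(T)\le C(\log T)^{k+2}\rho_T .$$
2. *If $\gamma(n)=n^{\kappa+o(1)}$ with $\kappa\ge\kappa_A$, then $R^*(T)=T^{1/(2-\kappa)+o(1)}$.*
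3. *If $K_A$ is Matérn and $K_X$ is Matérn on $[0,1]^d$, with $d\ge k$ and any $\nu_X>0$, then $R^*(T)=T^{1/(2-\kappa)+o(1)}$ for $\kappa=\max\{d/(d+2\nu_X),\kappa_A\}$.*

Reactive contexts behave differently. Given $K_X$, add a coordinate $\vartheta\in[0,\pi]$ to the context and put
$$K_X^\circ\big((x,\vartheta),(x',\vartheta')\big)=\tfrac12K_X(x,x')+\tfrac12\cos(\vartheta-\vartheta').$$
This changes the information gain by at most a constant factor, so the oblivious bounds are unaffected. A reactive environment, however, can adjust $\vartheta$ until two distant actions have the same posterior mean.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. The information gain of $K_X^\circ$ lies between $\gamma/2$ and $3\gamma$. With context kernel $K^\circ_X$, there is a reactive context rule under which every policy has*
$$R_\pi(T)\ge c\sqrt{T\gamma(T)/\log T}.$$

## 6. Future Research

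Our lower bounds use least favorable contexts. Under a particular distribution, variation of the optimal action across nearby contexts may provide exploration for free, and we do not determine the optimal regret for each distribution. We also leave open Matérn action kernels with $\nu\le2$, the case $d<k$ below the threshold $\kappa_A$, and the exact logarithmic factors. The constants have not been optimized in $k$.

# Appendix

## A. Table of Notations

| Symbol | Meaning |
|---|---|
| $a_t^*$ | The lexicographically first maximizer of $f(x_t,\cdot)$ |
| $\tilde a_t$ | A second Thompson action, not played |
| $u_t$ | The distance between $a_t$ and $\tilde a_t$ |
| $\tilde\phi_t$, $\psi_t$ | $\phi(x_t,\tilde a_t)$ and $\phi_t-\tilde\phi_t$ |
| $\bar\delta_t$ | $\delta_t(a_t,\tilde a_t)$ |
| $\mathbf e_1$ | The first coordinate vector of $\mathbb R^k$ |

## B. Proofs

*Proof of Proposition 1.* The measure $\Lambda$ has a finite moment of some order above four. The second derivatives of $F$ therefore exist in mean square and have Hölder covariances. Part one follows from the theorems of Kolmogorov and Fernique.

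The density of $\Lambda$ is positive and continuous, so the RKHS contains every real function whose Fourier transform is smooth and compactly supported. These functions are dense in the Schwartz space, and every polynomial agrees on $\mathcal A$ with a Schwartz function. This gives part two.

The support of a centered Gaussian measure on a separable Banach space is the closure of its RKHS (van der Vaart and van Zanten, 2008, Lemma 5.1). This gives part three. ∎

*Proof of Proposition 2.* A single context gives $\gamma(n)\ge\log(1+n)$. For $\Sigma\succeq0$ and $\tau\ge1$ we have $\log\det(I+\Sigma)\le\operatorname{tr}\Sigma$ and $\log\det(I+\tau\Sigma)\le\tau\log\det(I+\Sigma)$. Part one follows, and it implies that $\gamma$ is continuous.

For part two, let $W_1=I$. Choose $x^j$ so that $q_j=\|W_j^{-1/2}\phi_X(x^j)\|^2$ is at least half of its supremum over contexts, and set $W_{j+1}=W_j+\phi_X(x^j)\phi_X(x^j)^\top$. With $W=W_{n+1}$, since $q_j\le1$,
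$$n\sup_x\|W^{-1/2}\phi_X(x)\|^2\le2\sum_jq_j\le4\sum_j\log(1+q_j)=4\log\det W.$$
Every weighted sum $\Sigma$ in the definition of $\gamma(n)$ therefore satisfies
$$\log\det(I+\Sigma)\le\log\det(W+\Sigma)\le\log\det W+\operatorname{tr}(W^{-1}\Sigma)\le5\log\det W.$$
Finally, $\det W=\det(I+G)$.

For part three, $\rho/T-\gamma(\rho)/\rho$ is continuous and strictly increasing. It is negative at $1$ and nonnegative at $T$. ∎

### B.1 Upper Bound in Section 4

We condition on the contexts and treat them as deterministic. In each period, let $\tilde a_t$ be the maximizer of a second, independent posterior draw. Let $\mathcal F_t$ be generated by the actions, observations and $\tilde a_s$ up to period $t$. The extra draws do not change the posterior. Given $\mathcal F_{t-1}$, the function $f(x_t,\cdot)$ and the two draws are i.i.d., and so are $a_t^*,a_t,\tilde a_t$.

We need four lemmas. The first bounds the contribution of near ties.

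**Lemma 1.** *For a fixed context $x$ and $\theta>0$, let*
$$J_x(\theta)=\sup_{a,a'}\big\{\theta|a-a'|-\Delta(x,a)-\Delta(x,a')\big\}.$$
*Then $J_x(\theta)\ge0$ and $\mathsf EJ_x(\theta)\le C\theta^2$.*

*Proof.* We have $0\le J_x(\theta)\le\theta\sqrt k$, so we may assume $\theta\le1$. By Proposition 1 there are $\ell_1,\dots,\ell_k$ in the RKHS of $K_A$ such that $\nabla\ell_i$ is everywhere within distance one of the gradient of $a\mapsto2\sqrt k\,a_i$. They satisfy $\max_i|\ell_i(a)-\ell_i(a')|\ge|a-a'|$.

Write $F=f(x,\cdot)$, which has covariance $K_A$ by Assumption 1. Define
$$\begin{aligned}J_i&=\max(F+\theta\ell_i)+\max(F-\theta\ell_i)-2\max F\\&=\sup_{a,a'}\big\{\theta(\ell_i(a)-\ell_i(a'))-\Delta(x,a)-\Delta(x,a')\big\}\ge0.\end{aligned}$$
Then $J_x(\theta)\le\sum_iJ_i$.

Put $\tau=\theta\|\ell_i\|$. By the Cameron–Martin formula, the laws of $F\pm\theta\ell_i$ have densities $\exp(\pm\tau Z-\tau^2/2)$ with respect to that of $F$, for one standard normal variable $Z$. Let $Y=e^{-\tau^2/2}\cosh(\tau Z)$. Then $\mathsf EY=1$ and $\mathsf EY^2=\cosh(\tau^2)$, so
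$$\mathsf EJ_i=2\,\mathsf E[(Y-1)\max F]\le2\sqrt{\cosh(\tau^2)-1}\,\sqrt{\mathsf E(\max F)^2}\lesssim\theta^2.\qquad∎$$

**Lemma 2.** *There is $\beta=C\sqrt L$ such that the following holds. Given $\mathcal F_{t-1}$, with probability at least $1-T^{-4}$, the residual $Z=f(x_t,\cdot)-\mu_t(x_t,\cdot)$ satisfies*
$$|Z(a)-Z(a')|\le\beta\big(\delta_t(a,a')+1/T\big)\quad\text{for all }a,a'.$$

*Proof.* For $v=2^j/T\le4$ with integer $j\ge0$, consider the centered Gaussian process $Z(a)-Z(a')$ on the pairs with $\delta_t(a,a')\le v$. Its standard deviation is at most $v$. Its index set has diameter at most $2v$ and covering numbers at most $(C/\epsilon)^{2k}$ in the canonical metric.

Dudley's bound shows that its expected supremum is at most $Cv\sqrt L$. By the Borell–TIS inequality, the supremum exceeds its mean by $yv$ with probability at most $e^{-y^2/2}$ (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1). Take $y=C\sqrt L$ and a union bound over the $O(L)$ values of $v$. Each pair has a level with $\delta_t(a,a')\le v\le2(\delta_t(a,a')+1/T)$. ∎

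The next lemma compares the actual design with the design formed by the differences $\psi_s$.

**Lemma 3.** *With probability at least $1-T^{-2}$, for all $t\le T$,*
$$I+\sum_{s<t}\psi_s\psi_s^\top\preceq CL\,V_t.$$

*Proof.* Take a grid of $O(T^{k/2})$ actions such that each $\phi_A(a)$ is within $T^{-1/2}$ of the image of a grid point. Let $P$ project onto the span of the $\phi(x_t,a)$ with $t\le T$ and $a$ in the grid. Its rank $N$ is $O(T^{1+k/2})$, and $\|(I-P)\phi(x_t,a)\|^2\le1/T$ for all $t$ and $a$.

On the range of $P$, let $Y_s=(P\phi_s)(P\phi_s)^\top$ and $\tilde Y_s=(P\tilde\phi_s)(P\tilde\phi_s)^\top$. They lie between $0$ and $I$ and have the same mean $Q_s$ given $\mathcal F_{s-1}$. Convexity of the scalar exponential and operator monotonicity of the logarithm give
$$\log\mathsf E[e^{\tilde Y_s}\mid\mathcal F_{s-1}]\preceq(e-1)Q_s,\qquad\log\mathsf E[e^{-Y_s}\mid\mathcal F_{s-1}]\preceq-(1-e^{-1})Q_s.$$
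For a fixed symmetric matrix $H$ and a random symmetric matrix $Y$, Lieb's theorem gives $\mathsf E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathsf Ee^Y)$ (Tropp, 2012, Corollary 3.3). Hence
$$\operatorname{tr}\exp\sum_{s<t}\big(\tilde Y_s-(e-1)Q_s\big)\qquad\text{and}\qquad\operatorname{tr}\exp\sum_{s<t}\big((1-e^{-1})Q_s-Y_s\big)$$
are nonnegative supermartingales starting at $N$. By the maximal inequality, both stay below $2NT^2$ with probability at least $1-T^{-2}$. On that event,
$$\sum_{s<t}\tilde Y_s\preceq e\sum_{s<t}Y_s+(e+1)\log(2NT^2)\,I.$$
For a unit vector $v$ it follows that
$$\sum_{s<t}\langle\tilde\phi_s,v\rangle^2\le2\sum_{s<t}\langle P\tilde\phi_s,v\rangle^2+2\le2e\sum_{s<t}\langle P\phi_s,v\rangle^2+CL\le4e\sum_{s<t}\langle\phi_s,v\rangle^2+C'L.$$
The claim follows from $\langle\psi_s,v\rangle^2\le2\langle\phi_s,v\rangle^2+2\langle\tilde\phi_s,v\rangle^2$. ∎

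Let $\mathcal D$ be the bounded set of divided differences $(\phi_A(a)-\phi_A(a'))/|a-a'|$ with $a\ne a'$. Define $\Gamma(n)$ like $\gamma(n)$, using the vectors $\phi_X(x)\otimes v$, $v\in\mathcal D$, in place of $\phi_X(x)$. As before, $\Gamma$ is nondecreasing and $\Gamma(n)/n$ is nonincreasing.

**Lemma 4.** *In part one of Theorem 1, $\Gamma(n)\lesssim L^k\gamma(n)$ for $1\le n\le T$. In part two, $\Gamma(n)\le C_\kappa Bn^\kappa$ for all $n>0$.*

*Proof.* We first show that, for $\epsilon\in(0,1]$, the set $\mathcal D$ lies within distance $\epsilon$ of a subspace of dimension at most
$$C(1+\log(1/\epsilon))^k\ \ \text{(squared exponential)},\qquad C\epsilon^{-k/(\nu-1)}\ \ \text{(Matérn)}.\tag{2}$$
A divided difference is an average of directional derivatives. It therefore suffices to approximate the partial derivatives $\partial_j\phi_A(a)=i\omega_je^{i\langle\omega,a\rangle}$.

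In the squared exponential case, replace the exponential by its Taylor polynomial of degree $m-1$. The error is at most $|\omega|(\sqrt k|\omega|)^m/m!$, whose $L^2(\Lambda)$ norm is at most $C^m/\sqrt{m!}$. The approximants span a space of dimension at most $(m+1)^k$. Taking $m$ of order $1+\log(1/\epsilon)$ proves (2).

In the Matérn case, cover $\mathcal A$ by $O(r^{-k})$ cubes of side $r\le1$ and put $m=\lceil\nu\rceil$. In a cube with center $a_0$, discard the frequencies $|\omega|>1/r$. For the others, replace $e^{i\langle\omega,a-a_0\rangle}$ by its Taylor polynomial of degree $m-1$. This uses $O(1)$ dimensions per cube, and the squared error is at most
$$Cr^{2m}\int_{|\omega|\le1/r}|\omega|^{2m+2}\,d\Lambda+\int_{|\omega|>1/r}|\omega|^2\,d\Lambda\lesssim r^{2\nu-2}.$$
This proves (2) in the second case.

Now take $\Sigma=\sum_i\lambda_i(\phi_X(x^i)\otimes v_i)(\phi_X(x^i)\otimes v_i)^\top$ with $v_i\in\mathcal D$ and $\sum_i\lambda_i\le n$. For an orthonormal basis $(b_j)$ of the action feature space, put $n_j=\sum_i\lambda_i\langle v_i,b_j\rangle^2$. Fischer's inequality bounds a positive definite determinant by the product of the determinants of its diagonal blocks. Therefore
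$$\log\det(I+\Sigma)\le\sum_j\gamma(n_j).\tag{3}$$

For part one, choose a basis adapted to the subspace in (2) with $\epsilon=T^{-1/2}$. The $O(L^k)$ vectors inside it each contribute at most $\gamma(Cn)\lesssim\gamma(n)$. The others contribute at most the sum of their $n_j$, which is at most $n/T\le1\lesssim\gamma(n)$.

For part two, let $U_l$ be the sum of the subspaces in (2) for $\epsilon=1,\frac12,\dots,2^{-l}$, and let $U_{-1}=\{0\}$. Choose a basis adapted to this chain. The $n_j$ in the block $U_l\ominus U_{l-1}$ sum to at most $Cn4^{-l}$. By Hölder's inequality, the right side of (3) is at most
$$B\sum_{l\ge0}(\dim U_l)^{1-\kappa}(Cn4^{-l})^\kappa .$$
In the squared exponential case $\dim U_l$ is polynomial in $l$, and the series converges for $\kappa>0$. In the Matérn case $\dim U_l\lesssim2^{lk/(\nu-1)}$. The series then converges when $(1-\kappa)k/(\nu-1)<2\kappa$, which is the condition $\kappa>\kappa_A$. ∎

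*Proof of Theorem 1.* Let $E_t$ be the event that the bound of Lemma 2 holds for $f(x_t,\cdot)$ and for both posterior draws. Its complement has probability at most $3T^{-4}$. The first draw is at least as large at $a_t$ as at $a_t^*$. Hence on $E_t$,
$$\Delta(x_t,a_t)\le2\beta\big(\delta_t(a_t^*,a_t)+1/T\big),\tag{4}$$
and the same holds for $\tilde a_t$. By Cauchy–Schwarz, $\mathsf E[\Delta_t\mathbb I_{E_t^c}]\lesssim T^{-2}$.

Let $I_t$ be the indicator that both $\Delta(x_t,a_t)$ and $\Delta(x_t,\tilde a_t)$ are at most $2\beta(\bar\delta_t+1/T)$. Consider the three pairwise $\delta_t$-distances among $a_t^*,a_t,\tilde a_t$. If $\bar\delta_t$ is the largest and $E_t$ holds, then $I_t=1$ by (4). Exchangeability of the three actions gives
$$\mathsf E\,\delta_t(a_t^*,a_t)\le3\,\mathsf E\big[\bar\delta_t\,\mathbb I\{\bar\delta_t\text{ is the largest}\}\big]\le3\,\mathsf E[\bar\delta_tI_t]+18T^{-4}.$$
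Consequently,
$$R_{\rm TS}(T)\le6\beta\,\mathsf E\sum_{t=1}^T\bar\delta_tI_t+C\beta.\tag{5}$$

Fix $w>0$ and let $\mathcal T=\{t:\bar\delta_t>wu_t\}$. Suppose first that $t\notin\mathcal T$ and $I_t=1$. Then
$$J_{x_t}(5\beta w)\ge5\beta wu_t-4\beta(wu_t+1/T)\ge\beta\bar\delta_t-4\beta/T.$$
Since $x_t$ is deterministic, Lemma 1 yields
$$\mathsf E\sum_{t\notin\mathcal T}\bar\delta_tI_t\lesssim\beta Tw^2+1.\tag{6}$$

Next consider the periods in $\mathcal T$, on the event of Lemma 3. Put
$$W_t=I+\sum_{s\in\mathcal T,\,s<t}\psi_s\psi_s^\top,\qquad q_t=\|W_t^{-1/2}\psi_t\|^2\le4,\qquad U=\sum_{t\in\mathcal T}u_t^2.$$
Since $W_t\preceq CLV_t$, we have $\bar\delta_t^2\le CLq_t\le3CL\log(1+q_t)$. For $t\in\mathcal T$ we also have $\psi_t=u_t\,\phi_X(x_t)\otimes v_t$ with $v_t\in\mathcal D$. Hence, for a constant $C_1$ that does not depend on $w$,
$$\sum_{t\in\mathcal T}\bar\delta_t^2\le C_1L\log\det W_{T+1}\le C_1L\,\Gamma(U).\tag{7}$$

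Given $n>0$, choose $w^2=C_1L\,\Gamma(n)/n$. If $U>n$, then the definition of $\mathcal T$ and (7) would give
$$w^2U<\sum_{t\in\mathcal T}\bar\delta_t^2\le C_1L\,\Gamma(n)\,U/n=w^2U.$$
So $U\le n$. By (7) and Cauchy–Schwarz, $\sum_{t\in\mathcal T}\bar\delta_t\le\sqrt{C_1TL\,\Gamma(n)}$. The failure event of Lemma 3 adds at most $2/T$ to the expectation of this sum. Together with (5) and (6), we obtain for every $n>0$
$$R_{\rm TS}(T)\lesssim L\sqrt{T\Gamma(n)}+L^2\,\frac{T\Gamma(n)}{n}+\sqrt L .$$
Apply Lemma 4 with $n=\rho_T$ for part one, and with $n=(BT)^{1/(2-\kappa)}$ for part two. In both cases $n\ge1$, because $B\ge\gamma(1)\ge\log2$. ∎

### B.2 Lower Bound in Section 5

We first extract well-separated contexts from the information gain.

**Lemma 5.** *For every integer $n\ge1$ there are $M\le n$ contexts whose Gram matrix is at least $(M/n)I$, where*
$$M\ge\frac{\gamma(n)}{40(1+\log(1+n))}.$$

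*Proof.* We use the restricted invertibility theorem of Spielman and Srivastava (2012), with $\epsilon=1/2$, in the following form. Every nonzero positive semidefinite $n\times n$ matrix $H$ has a principal submatrix of order at least $\lfloor\operatorname{tr}H/(4\|H\|)\rfloor$ whose smallest eigenvalue is at least $\operatorname{tr}H/(4n)$.

Take $G$ from Proposition 2. Let $H=G(I+G)^{-1}$ and $D=\operatorname{tr}H\le n$, so that $H\preceq G$ and $\|H\|\le1$. Each eigenvalue $\lambda$ of $G$ is at most $n$ and satisfies $\log(1+\lambda)\le(1+\log(1+\lambda))\lambda/(1+\lambda)$. Thus
$$D\ge\frac{\gamma(n)}{5(1+\log(1+n))}.$$
If $D\ge4$, the theorem gives $M=\lfloor D/4\rfloor\ge D/8$ contexts with Gram matrix at least $D/(4n)\ge M/n$ times the identity. If $D<4$, take any single context. ∎

If contexts $x^1,\dots,x^M$ have Gram matrix $G\succeq w^2I$, minimum-norm interpolation gives functions $h_i$ in the RKHS of $K_X$ with
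$$h_i(x^j)=w\,\mathbb I\{i=j\},\qquad\|h_i\|^2=w^2(G^{-1})_{ii}\le1.\tag{8}$$

Both parts of Theorem 2 rest on the next lemma.

**Lemma 6.** *Fix a policy $\pi$, oblivious contexts, and numbers $w\in(0,1]$ and $M\ge Tw^4$. Suppose that for each $t$ there are an event $\Omega_t$ of probability at least $p_0>0$ and a random set $N_t\subset\{1,\dots,t-1\}$ with the following properties.*

* *(a) On $\Omega_t$, we have $a_t^*\in[3/16,13/16]^k$, and $|a_s-a_t^*|^2\le2\Delta_s$ for all $s\in N_t\cup\{t\}$.*
* *(b) The variable $S_t=\mathbb I_{\Omega_t}\sum_{s\in N_t}(\Delta_s+w^2)$ has mean at most $(R_\pi(T)+Tw^2)/M$.*
* *(c) On $\Omega_t\cap\{|a_t-a_t^*|\le w/16\}$ there is an RKHS function $h$ with $\|h\|\le C_0$ such that*
$$|h(x_s,a_s)|\le C_0w\,|a_s-a_t|\,\mathbb I\{s\in N_t\}\quad\text{for }s<t,$$
$$h(x_t,a_t+v\mathbf e_1)-h(x_t,a_t-v\mathbf e_1)\ge c_0wv\quad\text{for }0<v\le c_0w,$$
*where $0<c_0\le1/8$.*

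*Then $R_\pi(T)\ge cTw^2$, where $c$ also depends on $p_0,c_0,C_0$.*

*Proof.* We may assume $R_\pi(T)\le Tw^2$. We show that $\mathsf E\Delta_t\ge cw^2$ for every $t$, and so we may also assume $\mathsf E\Delta_t\le p_0w^2/2048$.

By (b), $\mathsf ES_t\le2/w^2$. Two applications of Markov's inequality show that
$$\Omega_t'=\Omega_t\cap\{\Delta_t\le w^2/512\}\cap\{S_t\le8/(p_0w^2)\}$$
has probability at least $p_0/2$. On $\Omega_t'$, property (a) gives $|a_t-a_t^*|\le w/16$. Hence $a_t\in[1/8,7/8]^k$ and $\sum_{s\in N_t}|a_s-a_t|^2\le4S_t$.

For the function in (c), the denominator in (1) is therefore bounded by a constant. Writing $a^\pm=a_t\pm v\mathbf e_1$, we obtain
$$\delta_t(a^+,a^-)\ge c_1wv\quad\text{on }\Omega'_t,\text{ for }0<v\le c_0w.$$

Let $F=f(x_t,\cdot)$. Whenever $a_t\in[1/8,7/8]^k$,
$$\Delta_t\ge\max\{F(a^+),F(a^-)\}-F(a_t)\ge\tfrac12|F(a^+)-F(a^-)|-\tfrac12v^2\|F\|_{C^2}.$$
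Given the past observations, $x_t$ and $a_t$, the difference $F(a^+)-F(a^-)$ is Gaussian with standard deviation $\delta_t(a^+,a^-)$. Its mean absolute value is at least $\sqrt{2/\pi}\,\delta_t(a^+,a^-)$. Multiply the last display by $\mathbb I\{a_t\in[1/8,7/8]^k\}$ and take expectations. Since $\Delta_t\ge0$ and $\mathsf E\|F\|_{C^2}\le C$,
$$\mathsf E\Delta_t\ge\frac{p_0c_1}{2\sqrt{2\pi}}\,wv-Cv^2.$$
Taking $v$ to be a small constant multiple of $w$ completes the proof. ∎

*Proof of Theorem 2, part one.* Apply Lemma 5 with $n=\lceil\rho_T\rceil\le\min\{T,2\rho_T\}$, and draw the contexts uniformly from the resulting $x^1,\dots,x^M$. Put $w^2=\min\{M/n,\sqrt{M/T}\}$. Then $w\le1$, $Tw^4\le M$, and (8) applies. Since $M\gtrsim\gamma(\rho_T)/L=\rho_T^2/(TL)$, we have $Tw^2\gtrsim\rho_T/L$. It remains to check the hypotheses of Lemma 6.

Let $\Omega_t$ be the event that $\nabla_a^2f(x_t,\cdot)\preceq-I$ on $\mathcal A$ and $a_t^*\in[3/16,13/16]^k$. It holds whenever $f(x_t,\cdot)$ is close enough in $C^2$ to $-|a-\bar a|^2$, where $\bar a$ is the center of $\mathcal A$. By Proposition 1, its probability is a positive constant that does not depend on $K_X$.

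Let $N_t=\{s<t:x_s=x_t\}$. Property (a) follows from strong concavity. Property (b) holds because $x_t$ is uniform and independent of $f$ and the earlier periods.

For (c), when $x_t=x^i$ take $h(x,a)=h_i(x)\zeta(a)$ with
$$\zeta(a)=\langle\partial_1\phi_A(a_t),\phi_A(a)\rangle=\int\omega_1\sin\langle\omega,a-a_t\rangle\,\Lambda(d\omega).$$
The RKHS norm of $\zeta$ is at most $\|\partial_1\phi_A(a_t)\|\le C$, and $|\zeta(a)|\le C|a-a_t|$. Moreover,
$$\zeta(a_t+v\mathbf e_1)-\zeta(a_t-v\mathbf e_1)=2\int\omega_1\sin(\omega_1v)\,d\Lambda\ge cv$$
for all $v$ below a positive constant. With (8), this gives (c). ∎

*Proof of Theorem 2, part two.* Fix $d-k$ context coordinates. The restricted kernel is of the same type, so we may take $d=k$. Let
$$r=\tfrac12T^{-1/(k+4\nu-4)},\qquad w=r^{\nu-1}\le r.$$
Draw contexts uniformly from a grid of spacing $r$ in $[1/4,3/4]^k$ with $M\ge(2r)^{-k}\ge Tw^4$ points.

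The proof of Proposition 1 applies to the stationary process $f$ on $[0,1]^{2k}$, in the norm that controls the action derivatives of order at most two and the mixed derivatives $\partial_{x_i}\partial_{a_j}$. The mixed derivatives are continuous because $K_X$ is squared exponential or $\nu_X>1$. With positive probability, $f$ is therefore as close as we like to $-|a-x|^2$ in this norm.

Hence there is an event $\Omega$, depending only on $f$ and of positive probability not depending on $T$, on which the following hold for all $x,x'\in[1/4,3/4]^k$ and all $a$:
$$-3I\preceq\nabla_a^2f(x,a)\preceq-I,\qquad|a^*(x)-x|\le\tfrac1{16},\qquad|\nabla_af(x,a)-\nabla_af(x',a)|\ge|x-x'|.$$
Here $a^*(x)$ is the maximizer of $f(x,\cdot)$. The gradient vanishes at these maximizers, so
$$|x-x'|\le|\nabla_af(x',a^*(x))|\le3\,|a^*(x)-a^*(x')|.$$
The open balls $\mathcal B(x)$ of radius $r/6$ around $a^*(x)$ are thus disjoint as $x$ ranges over the grid.

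Take $\Omega_t=\Omega$ and $N_t=\{s<t:a_s\in\mathcal B(x_t)\}$. For $s\in N_t$ we have $|a_s-a_t^*|\le|a_s-a^*(x_s)|$, so strong concavity gives (a). On $\Omega$, each earlier period belongs to $N_t$ for at most one of the $M$ equally likely values of $x_t$. This gives (b).

For (c), fix $h_0$ in the RKHS of $K_X$ with $1\le h_0\le2$ on the cube. Fix a smooth $\chi:\mathbb R^k\to[0,1]$ that equals one on the ball of radius $1/2$ and vanishes outside the unit ball. Set
$$h(x,a)=h_0(x)\,w\,\langle a-a_t,\mathbf e_1\rangle\,\chi\big(16(a-a_t)/r\big).$$
By Sobolev scaling, $\|h\|\lesssim wr\cdot r^{-\nu}=1$. If $|a_t-a_t^*|\le w/16$, then $h(x,\cdot)$ vanishes outside $\mathcal B(x_t)$. Everywhere, $|h(x,a)|\le2w|a-a_t|$. For $v\le w/32$, the difference in (c) is at least $2wv$.

Lemma 6 now gives $R_\pi(T)\gtrsim Tw^2\gtrsim T^{(k+2\nu-2)/(k+4\nu-4)}$, and this exponent equals $1/(2-\kappa_A)$. ∎

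*Proof of Corollary 1.* Part one combines Theorems 1 and 2. For part two, the defining equation gives $\rho_T=T^{1/(2-\kappa)+o(1)}$, and Theorem 2 gives the lower bound. For the upper bound, apply part two of Theorem 1 with exponent $\min\{\kappa+\epsilon,1\}$ and let $\epsilon$ tend to zero.

For part three, we check that $\gamma(n)=n^{\kappa_X+o(1)}$ with $\kappa_X=d/(d+2\nu_X)$. Constants may now depend on $K_X$. Apply the Matérn approximation from Lemma 4 to $\phi_X$ itself, with an integer $m>\nu_X$. It gives accuracy $\epsilon$ in dimension $O(\epsilon^{-d/\nu_X})$. The dyadic argument of that lemma, with $\log(1+n_j)\lesssim n_j^{\kappa'}$ in place of $\gamma(n_j)$, then gives $\gamma(n)=O(n^{\kappa'})$ for every $\kappa'\in(\kappa_X,1]$.

Conversely, take a regular grid of $M=m^d$ contexts. A bump that equals one at one grid point and vanishes at the others has RKHS norm $O(m^{\nu_X})$. Each feature vector is thus at distance at least $cm^{-\nu_X}$ from the span of the others. The Gram matrix satisfies $\det G\ge(cm^{-2\nu_X})^M$, and equal weights give
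$$\gamma(n)\ge M\log\big(cn\,m^{-d-2\nu_X}\big).$$
For large $n$, choosing $m$ to be a small multiple of $n^{1/(d+2\nu_X)}$ gives $\gamma(n)\gtrsim n^{\kappa_X}$.

If $\kappa_X\ge\kappa_A$, part two of the corollary applies. Otherwise $d\ge k$ forces $\nu_X>\nu-1>1$. Part two of Theorem 2 then gives the lower bound, and Theorem 1 with exponent $\kappa_A+\epsilon$ gives the upper bound. ∎

*Proof of Theorem 3.* A weighted Gram matrix of $K_X^\circ$ is the average of one for $K_X$ and a positive semidefinite matrix of rank at most two. Its information gain therefore lies between $\gamma(n)/2$ and $\gamma(n)+2\log(1+n)\le3\gamma(n)$.

Apply Lemma 5 with $n=T$ and put $w^2=M/T$. Let $x_t$ cycle through $x^1,\dots,x^M$, so that each appears at most $2T/M$ times. Write $\mathsf E_t$ and $\mathsf P_t$ for conditioning on the actions and observations before period $t$, and define
$$\Phi_t(\vartheta)=\mathsf E_t\big[\max_af(x_t,\vartheta,a)\big]-\max_a\mu_t(x_t,\vartheta,a)\ge0.$$
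This function is continuous. The environment chooses $\vartheta_t$ to be its smallest maximizer. Every policy then has $\mathsf E\Delta_t\ge\mathsf E\max_\vartheta\Phi_t(\vartheta)$.

We can write $f(x_t,\vartheta,\cdot)=(F_0+F_1\cos\vartheta+F_2\sin\vartheta)/\sqrt2$, where $F_0,F_1,F_2$ are independent with covariance $K_A$. Put $z(a)=2\langle a,\mathbf e_1\rangle-1$. By Proposition 1, the event
$$\Omega_t=\Big\{\sup_{\vartheta,a}\big|f(x_t,\vartheta,a)-4z(a)^2-z(a)\cos\vartheta\big|\le\tfrac12\Big\}$$
has a constant probability $p_1>0$. Call a pair $(\vartheta,a)$ *poor* if one of the following holds:

* $|z(a)|\le1/2$;
* $\vartheta=0$ and $z(a)\le0$;
* $\vartheta=\pi$ and $z(a)\ge0$.

For the function $4z^2+z\cos\vartheta$, every poor pair has gap at least two. On $\Omega_t$, it therefore has gap at least one for $f$.

With probability at least $p_1/2$, the history satisfies $\mathsf P_t(\Omega_t)\ge p_1/2$. We show that $\max\Phi_t\gtrsim w$ for every such history. If some maximizer $a$ of $\mu_t(x_t,\vartheta,\cdot)$ forms a poor pair with $\vartheta$, then $\Phi_t(\vartheta)$ is the posterior mean gap of that pair. It is at least $p_1/2\ge p_1w/2$.

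Otherwise, let $\Theta_+$ be the set of $\vartheta$ for which some maximizer has $z\ge1/2$, and let $\Theta_-$ be the set for which some maximizer has $z\le-1/2$. These sets are closed and cover $[0,\pi]$, with $0\in\Theta_+$ and $\pi\in\Theta_-$. By connectedness they share a point $\vartheta$. There the posterior mean has two maximizers $a,a'$ with $|a-a'|\ge1/2$. Hence
$$\Phi_t(\vartheta)\ge\tfrac12\,\mathsf E_t\big|f(x_t,\vartheta,a)-f(x_t,\vartheta,a')\big|=\delta/\sqrt{2\pi},$$
where $\delta$ is the posterior standard deviation of this difference.

If $x_t=x^i$, apply (1) at the context $(x_t,\vartheta)$ to the function
$$h=h_i\otimes\big(K_A(\cdot-a)-K_A(\cdot-a')\big),$$
which does not depend on the added coordinate. Its norm is at most $2\sqrt2$. It is bounded by $2w$ at $x^i$ and vanishes at the other $x^j$. The denominator in (1) is thus at most $8+8\sigma^{-2}w^2T/M\lesssim1$. The numerator is $4w^2(1-K_A(a-a'))^2\gtrsim w^2$, so $\delta\gtrsim w$.

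Summing over $t$ and using Lemma 5, we obtain
$$R_\pi(T)\gtrsim Tw=\sqrt{TM}\gtrsim\sqrt{T\gamma(T)/\log T}.\qquad∎$$
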